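\documentclass{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theo}{Theorem}[section]
\newtheorem{algo}[theo]{Algorithm}
\newtheorem{rem}[theo]{Remark}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{hyp}[theo]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}

\title{Analysis of a quantum Adaptive Multilevel Splitting algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive Multilevel Splitting estimates a small probability $p$ with relative error $\epsilon$ from about $LV/\epsilon^2$ simulated trajectories. Here $L=-\log p$, and the variance parameter $V$ equals $L$ in the idealized case. We construct a quantum version of this algorithm for finite Markov chains whose maximal level has no large atom. Given bounds on the variance parameters, it makes $O(\sqrt{LV}/\epsilon)$ coherent calls to the simulator, whatever the reaction coordinate, plus a number of calls independent of $\epsilon$ to choose the levels. If the hitting probabilities have bounded relative variance on each level, the latter number is $L$ times a polynomial in the number of bits of the reaction coordinate. The leading term is then $L/\epsilon$. This is optimal for black-box simulators, and classical algorithms need $L^2/\epsilon^2$ calls in the worst case. Only simulator calls are counted.
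\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $(Y_t)_{t\ge0}$ be a Markov chain on a finite set $E$, which starts from $x_0$ and may be killed. Let $\xi:E\to\{0,\dots,a\}$ be a reaction coordinate with $\xi(x_0)=0$, and let $X$ be the largest value of $\xi$ along the trajectory. The quantity to compute is
\begin{equation}
p=\PP(X\ge a),\qquad\text{and we set}\quad L=-\log p .
\end{equation}
For instance, $Y$ is a discretized molecular dynamics, killed when it returns to a metastable state, and $E$ is the set of floating point configurations. No bound below depends on the size of $E$. The unit of cost is one \emph{call} to a simulator, which continues a trajectory from a given state until it reaches a given level or is killed.

For a relative error $\epsilon$, direct Monte Carlo needs about $1/(\epsilon^2p)$ calls. Adaptive Multilevel Splitting (AMS) \cite{CG} does much better, by repeatedly discarding the lowest of $n$ trajectories and branching one of the others. Br\'ehier, Leli\`evre and Rousset \cite{BLR} computed its cost in the idealized case, which corresponds to taking the committor function for $\xi$. For large $n$, the number of calls is
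\begin{equation}\label{eq:ideal}
\frac{L^2+L}{\epsilon^2}.
\end{equation}
For diffusions with a general $\xi$, C\'erou, Delyon, Guyader and Rousset \cite[Corollary 2.8]{CDGR} proved a central limit theorem. Its relative variance can be written $(2V-L)/n$, where
$$V=\int\chi\,d\Lambda\ \ge L,\qquad\Lambda(z)=-\log\PP(X\ge z),$$
and $\chi(z)$ is the relative second moment of the committor at the entrance point in level $z$. The cost of AMS is then of order
\begin{equation}\label{eq:classical}
\frac{LV}{\epsilon^2}.
\end{equation}
In our discrete setting $V$ is the corresponding sum, see \eqref{eq:V}.

The idealized case is studied in \cite{BLR} as the best performance that can be expected from splitting. We ask how far below \eqref{eq:ideal} and \eqref{eq:classical} one can go when the simulator runs on a quantum computer. Amplitude estimation \cite{BHMT} needs $1/(\epsilon\sqrt p)$ calls, which is exponential in $L$. Quantum mean estimation \cite{Mon15,KO} can be applied to a complete run of AMS. In the idealized case a run costs about $nL$ and has relative variance $p^{-1/n}-1$ \cite{BLR}, so this gives $L^2/\epsilon$, with no gain in the rarity. To do better, one must replace the branching itself, although an unknown quantum state cannot be copied.

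We work under the following discrete counterpart of the continuity assumption of \cite{BLR}.
\begin{hyp}\label{hyp}
We have $p\le\frac12$, and $\PP(X\ge z+1)\ge\frac12\PP(X\ge z)$ for $0\le z<a$.
\end{hyp}

We obtain two main results. First, for every reaction coordinate, and given bounds on the variance parameters, $p$ can be estimated at the cost (see Theorem \ref{th:main})
\begin{equation}\label{eq:main}
\boxed{\,O\Big(\frac{\sqrt{LV}}{\epsilon}\Big)+\mathbf C_{\rm levels}\,}
\end{equation}
where $\mathbf C_{\rm levels}$ pays for the choice of the levels and does not depend on $\epsilon$. The first term is the square root of \eqref{eq:classical}, without any logarithmic factor. Like AMS, the algorithm is given neither $p$, nor the law of $X$, nor the committor.

Second, the levels can be found at a cost nearly linear in $L$. Let $\lambda$ be the number of binary digits of $a$, and let $K$ bound the integrand $\chi$ for all intermediate target levels (see \eqref{eq:V}; $K=1$ in the idealized case). Then
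\begin{equation}\label{eq:levels}
\boxed{\,\mathbf C_{\rm levels}=O\big(\lambda^{10}K^{5/2}L\big).\,}
\end{equation}
Together with the lower bounds of Theorem \ref{th:lower}, this has the following consequences.
\begin{enumerate}[(i)]
\item For bounded $K$, the worst-case quantum cost is of order $|\log p|/\epsilon$, up to the additive term \eqref{eq:levels}. Every classical algorithm needs $(\log p)^2/\epsilon^2$ calls in the worst case.
\item For poor reaction coordinates, the leading term of \eqref{eq:main} cannot be lowered in general by more than a factor of order $\sqrt{\log(2V/L)}$.
\end{enumerate}
The method also applies to Feynman--Kac normalizing constants, and to the static setting with reversible moves (Propositions \ref{prop:FK} and \ref{prop:static}).

These results have three limitations. The simulator must be run coherently, on an error-free machine, and we count its calls but not the other gates (see Section \ref{sec:calls}). The bounds on the variance are inputs, just as they are needed to choose $n$ in AMS. Finally, when $K$ is large and $\epsilon$ is not small, $\mathbf C_{\rm levels}$ may dominate, and we do not prove a quadratic gain in that regime.

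We now turn to earlier work. We know of no previous quantum speedup of splitting for a general Markov dynamics. The recent rare event sampler of \cite{Guo} has a cost polynomial in the inverse probabilities. Quantum annealing methods estimate a product of $L$ ratios at cost $L^2/\epsilon$ \cite{Mon15}, or $L^{3/2}/\epsilon$ \cite{CH}, up to logarithms and a spectral gap factor. They require a reversible, rapidly mixing chain for each intermediate law, which the dynamic setting does not provide.

Our walk operator is of the type introduced in \cite{Sze}. It was related to electric flows in \cite{Bel13}, and used on trees in \cite{Mon18} for search and in \cite{AK} for counting vertices, with a dependence $\epsilon^{-3/2}$. Walking on a tree weighted by rough estimates goes back to \cite{SJ}. The arctangent phases and the refinement scheme of Section \ref{sec:estim} are adapted from the mean estimation algorithm of Kothari and O'Donnell \cite{KO}, which corresponds to a single level. Our fixed vector plays the part of a catalyst in the sense of \cite{BJY}. The sampler of Section \ref{sec:sample} is a variant of electric flow sampling, see \cite{AP}.

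The proofs rest on two ideas.
\begin{enumerate}[(i)]
\item On the tree of all trajectories, we build a unitary operator with an explicit fixed vector. The squared norm of its real part is the \emph{work} of classical splitting, and that of its imaginary part is proportional to the \emph{variance} parameter. The vector is fixed exactly when one phase, at the root, matches $p$. There is thus no bias to control, and second moments suffice.
\item The levels are found with small classical particle systems, which jump over long dyadic intervals of levels by quantum sampling. Every level is reached in at most $\lambda$ jumps, so that the errors accumulate over $\lambda$ steps instead of $L$.
\end{enumerate}

Section \ref{sec:algo} gives the setting and the algorithm. Section \ref{sec:reduction} reduces estimation and sampling to the construction of a flow. The cost estimates are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}.

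\section{The quantum Adaptive Multilevel Splitting algorithm}\label{sec:algo}

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. We write $A\asymp B$ when $cB\le A\le CB$.

\subsection{The dynamic setting}

Let $Q_z(x,x')$ be the probability that the chain started from $x$ reaches $\{\xi\ge z\}$ before being killed, and enters this set at $x'$. In particular $Q_z(x,\cdot)=\delta_x$ if $\xi(x)\ge z$. By the strong Markov property, $Q_zQ_{z'}=Q_{z'}$ for $z\le z'$. We set
$$q_z=Q_z1,\qquad\gamma_z=Q_z(x_0,\cdot),\qquad p_z=\gamma_z(1)=\PP(X\ge z).$$
Thus $q_a$ is the committor, and $\gamma_z(q_{z'})=p_{z'}$ for $z\le z'$. The variance parameters are
\begin{equation}\label{eq:V}
\begin{gathered}
\chi(z,z')=\frac{p_z\,\gamma_z(q_{z'}^2)}{p_{z'}^2}\quad(z\le z'),\qquad V(z')=\sum_{z=1}^{z'}\chi(z,z')\log\frac{p_{z-1}}{p_z},\\
V=V(a),\qquad\bar V=\max_{z'}V(z'),\qquad K=\max_{z\le z'}\chi(z,z').
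\end{gathered}
\end{equation}
We have $1\le\chi(z,z')\le p_z/p_{z'}$, and $\log2\le L\le V\le\bar V\le KL$. By the Cauchy--Schwarz inequality, $q_{z'}^2\le Q_z(q_{z'}^2)$. Therefore, pointwise,
\begin{equation}\label{eq:mono}
z\mapsto q_z\ \text{is non-increasing, and}\ z\mapsto Q_z(q_{z'}^2)\ \text{is non-decreasing on}\ \{0,\dots,z'\}.
\end{equation}

\begin{rem}
Suppose that the committor varies by a factor at most $\kappa$ on the support of each $\gamma_z$. For $x$ in this support and $z'\ge z$, we have $\kappa p/p_z\ge q_a(x)=Q_{z'}q_a(x)\ge q_{z'}(x)\,p/(\kappa p_{z'})$. Hence $K\le\kappa^2$. The idealized case is $\kappa=1$, and then $K=1$ and $V=L$.
\end{rem}

\subsection{Coherent calls to the simulator}\label{sec:calls}

A classical call with input $(x,z)$ returns an outcome $\omega$ in a finite set, with law $\pi_{x,z}$. The outcome contains either a killing flag or a final state, which is distributed according to $Q_z(x,\cdot)$. It may also contain by-products, such as the random seed. A \emph{coherent simulator} is any unitary operator $O=\bigoplus_{x,z}O_{x,z}$ such that
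$$O_{x,z}\ket0=\sum_\omega\sqrt{\pi_{x,z}(\omega)}\,\ket\omega .$$
A quantum call is one application of $O$ or $O^{-1}$, possibly controlled. This is the usual model of quantum Monte Carlo \cite{Mon15,KO}. One obtains $O$ by running the classical program reversibly on a uniform superposition of seeds. The Markov chain need not be reversible, and its transition probabilities need not be known.

As in \cite{BLR}, all calls have the same cost; Remark \ref{rem:steps} counts individual transitions instead. The quantum memory holds a single list of $O(L)$ outcomes. Between two calls, the algorithm selects an entry of this list or a stored particle, and performs some arithmetic. We do not count these operations. Without quantum random access, a selection takes a time proportional to the length of the list.

\subsection{Description of the algorithm}

Set $u_j=16^{-j}$. The algorithm looks for levels $z_j$ with $p_{z_j}\asymp u_j$. At iteration $j$, a \emph{test} of a level $z>z_{j-1}$ produces a rough estimate $\tilde p_z$ of $p_z$. It declares $z$ \emph{likely} if $\tilde p_z>u_j$, and \emph{unlikely} otherwise. Two implementations of the tests are given in Sections \ref{sec:direct} and \ref{sec:particle}.

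\begin{algo}[Quantum Adaptive Multilevel Splitting]\label{algo}
~

\noindent{\bf Initialization:} Set $z_0=0$.

\noindent{\bf Iterations (on $j\ge1$, while $z_{j-1}<a$):} Test the level $a$. If it is likely, set $z_j=a$. Otherwise, regard $z_{j-1}$ as likely, and find by bisection a level $z_j\in(z_{j-1},a]$ which is declared unlikely while $z_j-1$ is declared likely.

\noindent{\bf End of the algorithm:} Let $J$ be the index with $z_J=a$. Apply Proposition \ref{prop:estim}, with accuracy $\epsilon u_J/4$ and failure probability $1/20$, to the tree of trajectories through $z_1,\dots,z_J$ described in Section \ref{sec:balanced}. Return the result $\hat p$.
\end{algo}

\section{Reduction to the construction of a flow}\label{sec:reduction}

\subsection{Notation}

A \emph{network} is a finite set $\mathcal A$ of arcs, partitioned into \emph{stars}, with an involution $e\mapsto\bar e$ and weights $w(e)=w(\bar e)>0$. One should think of a star as the set of arcs leaving a vertex, and of $\bar e$ as the reversed arc. Among the arcs with $\bar e=e$, one is the \emph{source} $e_0$. The others are the \emph{terminals}, and each terminal carries a real \emph{load} $b(e)$. The \emph{value} of the network is
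$$m=\sum_{e\ \rm terminal}w(e)b(e).$$

\begin{defi}
A flow is a function $F:\mathcal A\to\R$ which sums to zero on each star, satisfies $F(\bar e)=-F(e)$ when $\bar e\ne e$, and equals $w(e)b(e)$ on each terminal. The network is $(W,R)$-bounded if, for some flow $F$,
$$\sum_{e\ne e_0}w(e)\le W,\qquad\sum_{e\ne e_0}\frac{F(e)^2}{w(e)}\le R .$$
\end{defi}

Summing over the stars gives $F(e_0)=-m$, and the Cauchy--Schwarz inequality gives $|m|\le\sqrt{WR}$. The algorithms below know $W$ and $R$, but not $F$. They are free to choose the weight $w_0=w(e_0)$.

We identify the arcs with the canonical basis of $\mathbb C^{\mathcal A}$, and consider the real vectors $g=\sqrt w$ and $f=F/\sqrt w$. Let $S$ act on each star as $2\Pi-\mathrm{Id}$, where $\Pi$ is the orthogonal projection onto the restriction of $g$ to this star. The restrictions of $f$ and $g$ to a star are orthogonal, so that
\begin{equation}\label{eq:S}
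Sg=g,\qquad Sf=-f .
\end{equation}
A \emph{step} is one application of $S$, possibly controlled. In our networks a step costs $O(1)$ calls, while the involution and the loads are computed without any call.

\subsection{Estimation of the value}\label{sec:estim}

We use phase estimation \cite{CEMM} in the following form. Given a unitary $U$, a unit vector $\psi$ and $\Delta\in(0,1)$, it returns an angle in $(-\pi,\pi]$ after $C/\Delta$ controlled applications of $U$. For any set $B$ of eigenphases, with spectral projection $\Pi_B$, this angle is within $\Delta$ of $B$ modulo $2\pi$ with probability at least $0.9\,\|\Pi_B\psi\|^2$.

\begin{propo}\label{prop:estim}
Let $\Delta>0$ and $\beta\in(0,1)$. The value of a $(W,R)$-bounded network can be estimated within $\Delta$, with probability at least $1-\beta$, in $C\lceil\sqrt{WR}/\Delta\rceil\log(2/\beta)$ steps.
\end{propo}

\noindent{\bf Proof:} Set $w_0=10^4W$, $\alpha=\sqrt{W/R}$ and $\zeta=g+i\alpha f$. Write $\zeta=\zeta(e_0)e_0+\zeta'$. Then
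\begin{equation}\label{eq:norms}
\|\zeta'\|^2\le W+\alpha^2R=2W,\qquad|\zeta(e_0)|^2\ge10^4W .
\end{equation}
For $\theta\in\R$, let $T_\theta$ exchange $e$ and $\bar e$ when they differ, multiply each terminal $e$ by $\exp(2i\arctan(\alpha b(e)))$, and multiply $e_0$ by $e^{-i\theta}$. Define
$$U_\theta=T_\theta S,\qquad\theta_*=2\arctan\frac{\alpha m}{w_0}=2\arctan\frac{m}{10^4\sqrt{WR}},\qquad\delta=\theta_*-\theta .$$

By \eqref{eq:S}, $S\zeta=g-i\alpha f$. We apply $T_\theta$ to this vector. On a pair $\{e,\bar e\}$, $g$ is symmetric and $f$ is antisymmetric, so the exchange restores $\zeta$. On a terminal, the phase maps $g(e)(1-i\alpha b(e))$ to $g(e)(1+i\alpha b(e))=\zeta(e)$. At the source, $\zeta(e_0)=\sqrt{w_0}\,(1-i\alpha m/w_0)$, whose conjugate is $e^{i\theta_*}\zeta(e_0)$. Hence $U_\theta\zeta=e^{i\delta}\zeta(e_0)e_0+\zeta'$, that is,
\begin{equation}\label{eq:key}
U_\theta\zeta-e^{i\delta}\zeta=(1-e^{i\delta})\,\zeta' .
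\end{equation}

Let $\Pi$ be the spectral projection of $U_\theta$ on the eigenvalues at distance more than $|\delta|/10$ from $e^{i\delta}$. By \eqref{eq:key}, $\|\Pi\zeta\|\le10\|\zeta'\|$; if $\delta=0$, then $\Pi\zeta=0$. Thus $|\zeta(e_0)|\,\|\Pi e_0\|\le11\|\zeta'\|$, and \eqref{eq:norms} gives $\|\Pi e_0\|^2\le1/40$. The remaining eigenphases are within $|\delta|/6$ of $\delta$.

Suppose that $|\delta|\le2^{-k}$ for some $k\ge0$. Phase estimation of $U_\theta$ on $e_0$, with accuracy $2^{-k}/4$, then returns an angle within $2^{-k-1}$ of $\delta$ with probability at least $0.85$. Adding to $\theta$ the median of several such angles therefore halves the bound on $|\delta|$.

We start from $\theta=0$, which is allowed since $|\theta_*|\le2\cdot10^{-4}$. We perform the rounds $k=0,\dots,k_*-1$, where $k_*\ge0$ is the least integer with $10^4\sqrt{WR}\,2^{-k_*}\le\Delta$. In round $k$ we take the median of $C(k_*-k+\log(1/\beta))$ angles, so that the round fails with probability at most $\beta2^{k-k_*}$. The total number of steps is at most
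$$C\sum_{k<k_*}2^k\big(k_*-k+\log(1/\beta)\big)\le C\,2^{k_*}\log(2/\beta).$$
We return $10^4\sqrt{WR}\tan(\theta/2)$. Since $\tan(\cdot/2)$ is $1$-Lipschitz on $[-\pi/2,\pi/2]$, this is within $\Delta$ of $m$ when no round fails.
\qed

\subsection{Sampling a terminal}\label{sec:sample}

\begin{propo}\label{prop:sample}
Consider a $(W,R)$-bounded network with non-negative loads and value $m>0$, and let $\hat m\in[m/2,2m]$ be given. Let $P(e)=w(e)b(e)/m$ on the terminals, and let $\beta\in(0,1)$. There is a procedure with $C\sqrt{WR}/(m\beta^2)$ steps which returns a terminal with probability at least $1/5$, and reports failure otherwise. The law $P'$ of this terminal, conditionally on success, satisfies $\|\sqrt{P'}-\sqrt P\|_2\le\beta$.
\end{propo}

\noindent{\bf Proof:} Let $\beta'=c\beta$ with $c$ small, $w_0=\beta'^2\hat m^2/R$ and $\rho=m/\hat m$. Give each terminal $e$ with $b(e)>0$ a new reversed arc $\bar e$, in a new star $\{\bar e,e^*\}$, where $e^*$ is a terminal of weight $w_0w(e)b(e)/\hat m$. The reflection on this star only depends on the known ratio $w_0b(e)/\hat m$. Extend the flow by $F(e^*)=F(e)=-F(\bar e)$. Call $e_0$ and the $e^*$ the ends, and set $\sigma=\sum_e\sqrt{P(e)}\,e^*$. The restrictions of $g$ and $f$ to the ends are $\sqrt{w_0}\,\psi_1$ and $-(\hat m/\sqrt{w_0})\,\psi_2$, where
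$$\psi_1=e_0+\sqrt\rho\,\sigma,\qquad\psi_2=\rho\,e_0-\sqrt\rho\,\sigma,\qquad\psi_1+\psi_2=(1+\rho)e_0 .$$
Outside the ends, the squared norms of $g$ and $f$ are at most $2W$ and $2R$.

Let $T$ exchange $e$ and $\bar e$, fix the terminals with zero load, and multiply the ends by $-1$. By \eqref{eq:S}, $U=TS$ satisfies $Uf=f$ and $g-Ug=2\sqrt{w_0}\,\psi_1$. Let $A=\frac1M\sum_{k=0}^{M-1}U^k$, with $M=\lceil\sqrt{WR}/(\hat m\beta'^2)\rceil\ge1/(2\beta'^2)$. Since $A(\mathrm{Id}-U)=(\mathrm{Id}-U^M)/M$ and $Af=f$, we get
$$\|A\psi_1\|\le\frac{\sqrt{2W/w_0+1+\rho}}{M}\le C\beta',\qquad\|A\psi_2-\psi_2\|\le\frac{2\sqrt{2Rw_0}}{\hat m}\le C\beta'.$$
The restriction of $Ae_0$ to the arcs $e^*$ is therefore within $C\beta'$ of $-\frac{\sqrt\rho}{1+\rho}\sigma$, and $\rho/(1+\rho)^2\ge2/9$.

Prepare a uniform superposition of $k\in\{0,\dots,M-1\}$ and apply $U^k$ to $e_0$. Then measure whether the first register is still in the uniform superposition, and measure the arc. The result ``yes, $e^*$'' has probability $|(Ae_0)(e^*)|^2$, and in that case we return $e$. Both claims follow if $c$ is small enough.
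\qed

\subsection{Trees of trajectories}

Consider a finite tree with root $o$. The children of an internal vertex $v$ are the possible outcomes of one call, or of one explicit random draw, determined by $v$. Let $v^-$ be the parent of $v$, and $P(v)$ the probability that the random path from the root visits $v$. We are given a computable \emph{payoff} $\Phi$ on the leaves and a computable \emph{importance} $I>0$ on the internal vertices. Let $H(v)$ be the expected payoff conditionally on visiting $v$.

\begin{lemme}\label{lem:tree}
There is a network with value $\E[\Phi]$, in which a step costs two calls, and which is $(W,R)$-bounded as soon as
\begin{equation}\label{eq:WR}
W\ge2\sum_{v\ \rm internal}P(v)I(v),\qquad R\ge2\sum_{v\ne o}\frac{P(v)H(v)^2}{I(v^-)} .
\end{equation}
\end{lemme}

\noindent{\bf Proof:} The star of an internal vertex $v$ consists of an arc $(v,1)$ and of the arcs $(v',0)$, for the children $v'$ of $v$. The source is $(o,1)$. For an internal vertex $v\ne o$, the involution exchanges $(v,0)$ and $(v,1)$. For a leaf $v$, the arc $(v,0)$ is a terminal with load $\Phi(v)/I(v^-)$. The arcs indexed by $v\ne o$ have weight $P(v)I(v^-)$. The function $F(v,0)=P(v)H(v)$, $F(v,1)=-P(v)H(v)$ is a flow because $H$ is a martingale. This gives the value and \eqref{eq:WR}.

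A vertex is stored as a list of outcomes, together with its length. With the convention $I(o^-)=w_0$, the restriction of $g$ to the star of $v$ is proportional to
$$\sqrt{I(v^-)}\,\ket{v,1}+\sqrt{I(v)}\sum_\omega\sqrt{\pi_v(\omega)}\,\ket{v\omega,0},$$
where $\pi_v$ is the law of the outcome at $v$. On the arcs of type $0$, apply $O^{-1}$ to the last outcome. The vector above becomes an explicit combination of two basis vectors. Reflect about it, and apply $O$. This realizes $S$ on all the stars at once.
\qed

\section{Computational cost: results}\label{sec:results}

\subsection{Upper and lower bounds}

In the upper bounds, the variance parameters which appear are inputs of the algorithm. They may be replaced everywhere by known upper bounds.

\begin{theo}\label{th:main}
Let Assumption \ref{hyp} hold, let $\epsilon\in(0,1/2]$, and let $\lambda$ be the number of binary digits of $a$. With probability at least $9/10$, Algorithm \ref{algo} returns $\hat p$ with $|\hat p-p|\le\epsilon p$ after at most
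$$C\,\frac{\sqrt{LV}}{\epsilon}+\mathbf C_{\rm levels}$$
calls, where
\begin{enumerate}[(i)]
\item $\mathbf C_{\rm levels}=C\lambda^2L\sqrt{L\bar V}$ with the direct tests of Section \ref{sec:direct};
\item $\mathbf C_{\rm levels}=C\lambda^{10}K^{5/2}L$ with the particle tests of Section \ref{sec:particle}.
\end{enumerate}
In particular, $CL\,(\sqrt K/\epsilon+\lambda^{10}K^{5/2})$ calls suffice when $K$ is given.
\end{theo}

Once the levels and $\hat p$ are known, Proposition \ref{prop:sample} also samples the successive outcomes of a trajectory conditioned on $\{X\ge a\}$. For an error $\beta$ in total variation, this takes $C\sqrt{LV}/\beta^2$ calls on average.

\begin{theo}\label{th:lower}
Let $J\ge2$ and $k\ge1$ be integers, and let $0<\epsilon\le1/16$. There are two Markov chains with the same $E$, $x_0$, $\xi$ and $a=Jk$, which satisfy Assumption \ref{hyp} and
$$L\asymp Jk,\qquad V\le\bar V\le J2^k,\qquad K\le2^{k-1},$$
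and there are coherent simulators for them, such that the following holds. Suppose that, on each of the two chains, an algorithm returns $p$ with relative error $\epsilon$ within $T$ calls with probability at least $2/3$. Then
$$T\ge c\,\frac{J2^{k/2}}{\epsilon},\qquad\text{and}\quad T\ge c\,\frac{J^22^k}{\epsilon^2}\quad\text{if its calls are classical.}$$
\end{theo}

For $k=1$ the two chains are in the idealized case, and the bounds are $cL/\epsilon$ and $cL^2/\epsilon^2$. For general $k$, the leading term of Theorem \ref{th:main} exceeds the quantum lower bound by a factor at most $C\sqrt k$.

\subsection{Two other settings}

Let $G_1,\dots,G_T\ge0$ be given functions on $E$, and let $Y$ be a chain without killing. Set $Z_t=\E[\prod_{s\le t}G_s(Y_s)]$, and assume $Z_T>0$. Let $\eta_t$ be the law of $Y_t$ reweighted by $\prod_{s<t}G_s(Y_s)$, and let
$$h_t(x)=\E\Big[\prod_{s=t}^TG_s(Y_s)\,\Big|\,Y_t=x\Big],\qquad V_{\rm FK}=\sum_{t=1}^T\frac{\eta_t(h_t^2)}{\eta_t(h_t)^2}.$$
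The particle filter with multinomial resampling estimates $Z_T$ with asymptotic relative variance $V_{\rm FK}-T$ \cite{DM}, hence at cost $T(V_{\rm FK}-T)/\epsilon^2$.

\begin{propo}\label{prop:FK}
Let a call be one coherent transition of $Y$, and let $\epsilon\in(0,1/2]$. Given $V_{\rm FK}$ and numbers $\hat Z_t\in[Z_t/2,2Z_t]$ for $0\le t\le T$, one can estimate $Z_T$ with relative error $\epsilon$, with probability at least $9/10$, in $C\sqrt{TV_{\rm FK}}/\epsilon$ calls.
\end{propo}

In the static setting, $X$ is the image by $\xi$ of a random variable with law $\mu$ on $E$. For each $z<a$, we have a Markov kernel $M_z$ on $\{\xi\ge z\}$, reversible with respect to $\mu(\cdot\,|\,\xi\ge z)$. A call now prepares $\sum_x\sqrt{\mu(x)}\ket x$ or $\sum_{x'}\sqrt{M_z(x,x')}\ket{x'}$, without by-products.

\begin{propo}\label{prop:static}
In the static setting, let Assumption \ref{hyp} hold, let $\epsilon\in(0,1/2]$, and let $\Gamma\in(0,1]$ be a given lower bound on the spectral gaps of the $M_z$. With probability at least $9/10$, one can estimate $p$ with relative error $\epsilon$ in $C\,\Gamma^{-1/2}(L/\epsilon+\lambda^2L^2)$ calls.
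\end{propo}

\begin{rem}\label{rem:steps}
In the dynamic setting, Lemma \ref{lem:tree} can also be applied with one transition per call. Suppose that the chain is killed or reaches $a$ at a bounded time $\tau$, and that $q_a(Y_{t+1})\le\kappa q_a(Y_t)$. Suppose also that we know a function $I$ with $q_a/\kappa\le I\le\kappa q_a$, and a bound $T\ge\E[\tau\,|\,X\ge a]$. We stop the paths where $I=0$. Since $\E\sum_{t<\tau}q_a(Y_t)=\E\sum_{t<\tau}q_a(Y_{t+1})\le pT$, we may take $W=2\kappa pT$ and $R=2\kappa^2pT$, and $I(x_0)$ gives $p$ within a factor $\kappa$. For fixed $\kappa$, the cost is $O(T/\epsilon)$ transitions, that is, the length of $O(1/\epsilon)$ reactive paths.
\end{rem}

\section{Proof of the computational cost estimates}\label{sec:proofs}

\subsection{Balanced levels and the final estimation}\label{sec:balanced}

The levels $0=z_0<\dots<z_j$ are \emph{balanced} if $u_i/4\le p_{z_i}\le2u_i$ for all $i\le j$. In that case
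\begin{equation}\label{eq:ratio}
2\le p_{z_i}/p_{z_{i+1}}\le128\qquad(i<j).
\end{equation}
A test at iteration $j$ is \emph{valid} if $|\tilde p_z-p_z|\le(p_z+u_j)/4$. There are at most $a<2^\lambda$ iterations, with at most $\lambda+1$ tests each.

\begin{lemme}\label{lem:valid}
As long as the tests are valid, the levels $z_j<a$ are balanced. If all the tests are valid, then $u_J/4\le p\le32u_J$, and $J\le CL$.
\end{lemme}

\noindent{\bf Proof:} A level declared likely at iteration $j$ satisfies $p_z\ge u_j/2$, and so does $z_{j-1}$. A level declared unlikely satisfies $p_z\le2u_j$. By Assumption \ref{hyp}, the bisection thus yields $u_j/4\le p_{z_j}\le2u_j$. At the last iteration, $p\ge u_J/4$ in both cases, and $p\le p_{z_{J-1}}\le32u_J$. Finally, $L\ge\log2$ gives $J\le CL$.
\qed

\medskip
Let $z_0,\dots,z_{j-1}$ be balanced, and let $z>z_{j-1}$. The \emph{tree of trajectories through} $z_1,\dots,z_{j-1},z$ starts from $x_0$ and calls the simulator to each of these levels in turn. Its leaves are the killed trajectories, with payoff $0$, and those which reach $z$, with payoff $1$. The importance at depth $i$ is $1/u_i$. The expected payoff is $p_z$, and $H$ is $q_z$ evaluated at the current state.

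\begin{lemme}\label{lem:WR}
The network of this tree is $(4j,Cu_j^2\bar V)$-bounded. If $z=a$ and $p\ge u_j/4$, it is $(4j,Cu_j^2V)$-bounded.
\end{lemme}

\noindent{\bf Proof:} The first sum in \eqref{eq:WR} is $\sum_{i<j}p_{z_i}/u_i\le2j$. Set $z'=z_{j-1}$ for the first claim, and $z'=a$ for the second one. In both cases $q_z\le q_{z'}$ and $u_j/4\le p_{z'}\le32u_j$. The second sum in \eqref{eq:WR} is therefore
$$\sum_{i=1}^{j-1}u_{i-1}\gamma_{z_i}(q_z^2)+u_{j-1}p_z\le Cu_j^2\Big(1+\sum_{i=1}^{j-1}\chi(z_i,z')\Big).$$
We have $\chi(z_{j-1},z')\le p_{z_{j-1}}/p_{z'}\le128$. For $i\le j-2$ and $s\in(z_i,z_{i+1}]$, \eqref{eq:mono} and \eqref{eq:ratio} give $\chi(z_i,z')\le128\,\chi(s,z')$. Moreover, the weights $\log(p_{s-1}/p_s)$ of these levels $s$ add up to at least $\log2$. The last factor is thus at most $C(1+V(z'))$, and we conclude with $V\ge\log2$.
\qed

\medskip
Suppose that all the tests are valid. By the two lemmas and Proposition \ref{prop:estim}, the last step of Algorithm \ref{algo} costs $C\sqrt{LV}/\epsilon$ calls. With probability at least $19/20$, its error is at most $\epsilon u_J/4\le\epsilon p$. To prove Theorem \ref{th:main}, it remains to make all the tests valid with probability at least $19/20$, at cost $\mathbf C_{\rm levels}$.

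\subsection{Direct tests: proof of Theorem \ref{th:main} (i)}\label{sec:direct}

To test $z$ at iteration $j$, apply Proposition \ref{prop:estim} to the tree of trajectories through $z_1,\dots,z_{j-1},z$, with $\Delta=u_j/4$ and $\beta=1/(20a(\lambda+1))$. If the previous tests were valid, Lemma \ref{lem:WR} shows that this one costs $C\lambda\sqrt{L\bar V}$ calls, and is valid with probability at least $1-\beta$. All the tests are thus valid with probability at least $19/20$, and there are then at most $C\lambda L$ of them.
\qed

\subsection{Particle tests: proof of Theorem \ref{th:main} (ii)}\label{sec:particle}

The direct tests return to $x_0$ each time, which costs an extra factor $L$. We now keep particles at intermediate levels. For $z\ge1$, let $z^-$ be obtained by setting to zero the last non-zero binary digit of $z$, as in \cite{Fen}. The \emph{prefixes} of $z$ are $z,z^-,z^{--},\dots,0$, and at most $\lambda$ of them are non-zero. We use $n=\lceil C\lambda^2\rceil$ systems of $N=\lceil CK\lambda^2\rceil$ particles, with $C$ large.

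\subsubsection{Ideal particle systems}

An ideal system is a family of random measures $(\nu_z)_{0\le z\le a}$, with $\nu_0=\delta_{x_0}$. Given $\nu_{z^-}$, draw $N$ independent points from the normalization of $\nu_{z^-}Q_z$. Let $\nu_z$ be their empirical measure, multiplied by the mass $\nu_{z^-}(q_z)$; set $\nu_z=0$ if this mass vanishes. By induction, $\E[\nu_z]=\gamma_z$. This definition does not involve the adaptive levels $z_j$.

Let $D(z)$ consist of $z^-$, of $z$, and of those levels $\min\{s:p_s\le2^{-i}\}$, $i\ge1$, which lie between them. By Assumption \ref{hyp}, the values of $p_s$ at two consecutive elements of $D(z)$ are within a factor $4$. Moreover $|D(z)|\le C(1+\log(p_{z^-}/p_z))$. We consider the condition
\begin{equation}\label{eq:tame}
\sum_{s\in D(z)}\left(\frac{\nu_{z^-}(q_s)}{p_s}+\frac{\nu_{z^-}Q_s(q_z^2)}{\gamma_s(q_z^2)}\right)\le100\,\lambda\,|D(z)| .
\end{equation}
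Let $y\le z$, and let $0=y_0<\dots<y_d=y$ be the prefixes of $y$. The system is \emph{good for} $(y,z)$ if \eqref{eq:tame} holds at each of the levels $y_1,\dots,y_d$, and if
\begin{equation}\label{eq:close}
\left|\frac{\nu_{y_i}(q_s)}{p_s}-1\right|\le\frac18\qquad\text{for all }i\le d\text{ and }s\in\{y_i,\dots,y_d,z\}.
\end{equation}

\begin{lemme}\label{lem:good}
An ideal system is good for a given pair $(y,z)$ with probability at least $0.96$.
\end{lemme}

\noindent{\bf Proof:} The left-hand side of \eqref{eq:tame} has mean $2|D(z)|$. By Markov's inequality, \eqref{eq:tame} fails at some $y_i$ with probability at most $1/50$.

For $s\in\{y_1,\dots,y_d,z\}$, the sequence $\nu_{y_i}(q_s)/p_s$, frozen once $y_i=s$, is a martingale in $i$ started from $1$. The conditional variance of its $i$-th increment is at most
$$\frac{\nu_{y_{i-1}}(q_{y_i})\ \nu_{y_{i-1}}Q_{y_i}(q_s^2)}{Np_s^2}.$$
Stop all these martingales at the first $i$ for which \eqref{eq:close} fails. Before that time, the first factor of the numerator is at most $2p_{y_i}$. The second factor has mean $\gamma_{y_i}(q_s^2)\le Kp_s^2/p_{y_i}$. Each stopped martingale thus has variance at most $2\lambda K/N$. By Chebyshev's inequality, \eqref{eq:close} fails with probability at most $128\lambda(\lambda+1)K/N\le1/50$.
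\qed

\subsubsection{Computing the particles}

The algorithm stores, for each system and some levels $z$, a list of $N$ points and an estimated mass. At level $0$, these are $N$ copies of $x_0$ and the mass $1$. Once a level $z_j<a$ has been found, it treats in increasing order the prefixes $z$ of $z_j$ which have not been treated yet. We describe this operation for one system, assuming that $z_0,\dots,z_j$ are balanced.

For $s\le z_j$, set $u(s)=u_i$, where $i$ is the largest index with $z_i\le s$. This number is known, and $u(s)\asymp p_s$. Let $y=z^-$, and let $s_1<\dots<s_\ell$ be the levels $z_i$ in $(y,z)$. Set $s_0=y$ and $s_{\ell+1}=z$. By \eqref{eq:ratio}, $p_{s_i}\asymp p_{s_{i+1}}$, so that $|D(z)|\le C(\ell+1)$.

Consider the tree which picks uniformly one of the $N$ points stored at level $y$, and then calls the simulator to $s_1,\dots,s_{\ell+1}$. The payoff is the indicator of reaching $z$. The importance is $1$ at the root, and $u(y)/u(s_i)$ at level $s_i$.

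We say that the operation is \emph{regular} if the stored points are those of $\nu_y$, if \eqref{eq:tame} holds at $z$, and if $\nu_y(1)/p_y$ and $\nu_y(q_z)/p_z$ lie in $[7/8,9/8]$. In that case, the value of the network is $m=\nu_y(q_z)/\nu_y(1)\asymp u(z)/u(y)$. The two sums in \eqref{eq:WR} are at most
$$C\sum_{i=0}^{\ell}\frac{\nu_y(q_{s_i})}{p_{s_i}}\qquad\text{and}\qquad\frac C{p_y^2}\sum_{i=0}^{\ell+1}p_{s_i}\,\nu_yQ_{s_i}(q_z^2).$$
Round each $s_i$ to an element of $D(z)$, downwards in the first sum and upwards in the second one. By \eqref{eq:mono}, each term is at most $4$ times the rounded term. By \eqref{eq:ratio}, each element of $D(z)$ is used at most $C$ times. Using \eqref{eq:tame} and $p_s\gamma_s(q_z^2)\le Kp_z^2$, we may thus take
$$W=C\lambda(\ell+1),\qquad R=C\lambda K(\ell+1)\frac{u(z)^2}{u(y)^2},\qquad\text{so that}\quad\frac{\sqrt{WR}}m\le C\lambda\sqrt K\,(\ell+1).$$

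The algorithm always uses these values of $W$ and $R$. It first applies Proposition \ref{prop:estim}, with accuracy $c\,u(z)/(\lambda u(y))$ and failure probability $1/(60\lambda)$. For a regular operation, a successful estimate $\hat m$ is within a factor $e^{1/(10\lambda)}$ of $m$. The estimated mass at $z$ is $\hat m$ times the one at $y$. The algorithm then runs the procedure of Proposition \ref{prop:sample} $10N$ times, with $\beta=1/(60\lambda\sqrt N)$, and stores the final states of the first $N$ successes. If $\hat m$ is outside the range $\hat m\asymp u(z)/u(y)$ of the regular case, or if there are too few successes, it stores arbitrary data instead. Regular or not, the operation costs at most
\begin{equation}\label{eq:opcost}
CN\cdot\lambda^2N\cdot\lambda\sqrt K\,(\ell+1)\le C\lambda^7K^{5/2}(\ell+1)
\end{equation}
calls.

In a regular operation with a successful estimate $\hat m$, there are too few successes with probability at most $e^{-N/4}\le1/(60\lambda)$. The Hellinger affinity is multiplicative, so the total variation distance between $P'^{\otimes N}$ and $P^{\otimes N}$ is at most $\beta\sqrt N=1/(60\lambda)$. We can therefore couple a regular operation with the draw of $\nu_z$ so that, with probability at least $1-1/(20\lambda)$, the estimate $\hat m$ is successful and the stored points are those of $\nu_z$. Otherwise, we say that the operation \emph{fails}.

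\subsubsection{Validity and cost of the tests}

To test $z$ at iteration $j$, each system makes $C$ classical calls to level $z$, from points picked uniformly among those stored at $y=z_{j-1}$. It multiplies the frequency of success by its estimated mass at $y$. The estimate $\tilde p_z$ is the median of the $n$ results. For $C$ large, each frequency is within $1/160$ of its mean with probability at least $0.95$.

We couple the algorithm with $n$ ideal systems, up to the first invalid test. When a level $z$ is treated, we draw the measures $\nu_z$ independently across the systems. We use the coupling above for the regular operations, and a separate draw for the others. At the end, we draw the measures at the untreated levels. Each $\nu_z$ is drawn once, with its prescribed law conditionally on the whole past. The ideal systems obtained in this way are therefore independent, although the order of the draws is adaptive.

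There are at most $4^\lambda$ pairs $(y,z)$, at most $2^\lambda$ treated levels, and at most $2^\lambda(\lambda+1)$ tests. By Lemma \ref{lem:good}, Chernoff bounds and $n\ge C\lambda^2$, the following properties hold together with probability at least $19/20$.
\begin{itemize}
\item For every pair $(y,z)$, at least $0.9\,n$ systems are good.
\item At every treated level, at most $n/(10\lambda)$ regular operations fail.
\item In every test, at most $n/10$ frequencies differ from their mean by more than $1/160$.
\end{itemize}

On this event, consider a test of $z$ at iteration $j$, the previous tests being valid, and let $y=z_{j-1}$. At least $0.7\,n$ systems are good for $(y,z)$, have no failed regular operation at a prefix of $y$, and have an accurate frequency. By induction along the prefixes of $y$, all the operations of such a system at these prefixes are regular. Its points at $y$ are thus those of $\nu_y$, and its estimated mass is within a factor $e^{1/10}$ of $\nu_y(1)$. We have $\frac98e^{1/10}\le\frac54$ and $\frac78e^{-1/10}\ge\frac34$. By \eqref{eq:close}, the estimated mass is therefore at most $\frac54p_y\le40u_j$, and the result of the system is within $p_z/4+u_j/4$ of $p_z$. The same holds for the median, so the test is valid.

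It remains to sum \eqref{eq:opcost}. At most $J\lambda$ levels are treated. The intervals $(z^-,z]$ of a given length are disjoint, so each $z_i$ lies in at most $\lambda$ of these intervals. Hence the numbers $\ell+1$ add up to at most $2J\lambda$. The $n$ systems cost $C\lambda^{10}K^{5/2}J$ calls in total, which dominates the cost $Cn\lambda J$ of the tests themselves. Since $J\le CL$, this concludes the proof of Theorem \ref{th:main}.
\qed

\subsection{Proof of Theorem \ref{th:lower}}

We use the standard two-point method, with the Hellinger distance as in \cite{Bel19}. The chain goes through $J$ stages of $k$ levels each. There is a single state at each level which is a multiple of $k$. At the start of a stage, the chain draws $D\in\{0,\dots,k\}$ with
$$\PP(D\ge i)=\theta+(1-\theta)2^{-i},\qquad0\le i\le k .$$
It keeps $D$ in its state during the stage, climbs $D$ levels one by one, and is then killed if $D<k$. The two chains correspond to $\theta=0$ and $\theta=8\epsilon2^{-k}/J$. They pass a stage with probabilities $\rho=2^{-k}$ and $\rho'=\rho\,(1+\theta(2^k-1))\le5/8$. Hence
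$$1+4\epsilon\le(\rho'/\rho)^J\le e^{1/2}.$$
Assumption \ref{hyp} holds for both chains, and $L\asymp Jk$. Since $(1-\epsilon)(1+4\epsilon)>1+\epsilon$, an estimate with relative error $\epsilon$ identifies the chain.

Let $\bar z$ be the least multiple of $k$ with $\bar z\ge z$. On the support of $\gamma_z$, and for $z'\ge z$, we have $q_{z'}\le p_{z'}/p_{\min(z',\bar z)}$. Thus $\chi(z,z')\le p_z/p_{\bar z}\le2^{\bar z-z}$, with equalities when $\theta=0$ and $z'=a$. This gives $K\le2^{k-1}$ and $\bar V\le J2^k$.

Let the outcome of a call be the final state or the killing flag. It is a fixed function of the input and of two independent variables. The first is the number of new stages passed in a row, which is geometric with ratio $\rho$ or $\rho'$. The second is the value of $D$ in the first failed stage, whose law does not depend on $\theta$. Taking images contracts the Hellinger distance, so that
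$$h^2:=\max_{x,z}\big\|\sqrt{\pi_{x,z}}-\sqrt{\pi'_{x,z}}\big\|_2^2\le\frac{(\sqrt\rho-\sqrt{\rho'})^2+(\sqrt{1-\rho}-\sqrt{1-\rho'})^2}{1-\sqrt{\rho\rho'}}\le C\frac{(\rho'-\rho)^2}{\rho}\le\frac{C\epsilon^2}{J^22^k}.$$

Choose any coherent simulator $O$ for the first chain. Let $O'_{x,z}$ be $O_{x,z}$ followed by the plane rotation which maps $\sqrt{\pi_{x,z}}$ to $\sqrt{\pi'_{x,z}}$. Then $\|O-O'\|\le h$. Stop the algorithm after $T$ calls, and defer its measurements. Changing the calls one at a time \cite{BBBV} shows that the two final states are at distance at most $Th$. The two output laws are at total variation distance at least $1/3$, and hence $T\ge1/(3h)$.

With classical calls, induction on $T$ shows that the Hellinger affinity of the two transcripts is at least $(1-h^2/2)^T$. Their total variation distance is thus at most $h\sqrt T$, and $T\ge1/(9h^2)$.
\qed

\subsection{Proofs for the two other settings}
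~

\noindent{\bf Proof of Proposition \ref{prop:FK}:} Take the tree of the paths of length $T$, stopped when a potential vanishes. The payoff is the product of the potentials, and the importance at depth $t$ is $\prod_{s\le t}G_s(Y_s)/\hat Z_t$. The first sum in \eqref{eq:WR} is $\sum_{t<T}Z_t/\hat Z_t\le2T$. At depth $t$, we have $H=h_t(Y_t)\prod_{s<t}G_s(Y_s)$. Since $Z_{t-1}\eta_t(h_t)=Z_T$, the second sum is
$$\sum_{t=1}^T\hat Z_{t-1}Z_{t-1}\,\eta_t(h_t^2)\le2Z_T^2V_{\rm FK}\le8\hat Z_T^2V_{\rm FK}.$$
Apply Proposition \ref{prop:estim} with $\Delta=\epsilon\hat Z_T/2$.
\qed

\medskip
\noindent{\bf Proof of Proposition \ref{prop:static}:} We run Algorithm \ref{algo} with direct tests, replacing the tree of Section \ref{sec:balanced} by another network. Let $z_0,\dots,z_{j-1}$ be balanced, and write $z_j$ for the level $z>z_{j-1}$ under consideration. Set $\mu_i=\mu(\cdot\,|\,\xi\ge z_i)$. It is enough to build a $(Cj,Cju_j^2/\Gamma)$-bounded network with value $p_z$, in which a step costs $O(1)$ calls. A test then costs $C\lambda L/\sqrt\Gamma$, and the final estimation costs $CL/(\epsilon\sqrt\Gamma)$.

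The vertices are a root, which carries the source, and the pairs $(i,x)$ with $0\le i<j$ and $\mu_i(x)>0$. The star of $(i,x)$ contains the following arcs.
\begin{itemize}
\item A backward arc of weight $\mu(x)/u_{i-1}$. It leads to $(i-1,x)$, or to the root if $i=0$.
\item A forward arc of weight $\mu(x)/u_i$. It leads to $(i+1,x)$ if this is a vertex. Otherwise it is a terminal, with load $u_i$ if $i=j-1$ and $\xi(x)\ge z$, and with load $0$ if not.
\item Arcs to the vertices $(i,x')$, with weights $\mu(x)M_{z_i}(x,x')/u_i$ when these are positive. The arc with $x'=x$ is a terminal with load $0$.
\end{itemize}
The weights are symmetric by reversibility, their sum is at most $Cj$, and the value is $p_z$. A step is implemented as in Lemma \ref{lem:tree}.

Let the flow be $-p_z\mu_i(x)$ on the backward arc and $p_z\mu_{i+1}(x)$ on the forward arc. On the arc to $(i,x')$, let it be
$$p_z\,\mu_i(x)M_{z_i}(x,x')\big(\varphi_i(x)-\varphi_i(x')\big),\qquad\text{where}\quad(\mathrm{Id}-M_{z_i})\varphi_i=1-\frac{\mu_{i+1}}{\mu_i}.$$
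Under $\mu_i$, the right-hand side of this Poisson equation is centered, with variance at most $p_{z_i}/p_{z_{i+1}}$. Thus $\varphi_i$ exists, and the flow sums to zero on each star. The arcs of the third kind in layer $i$ contribute to $\sum F^2/w$ the amount
$$\frac{2p_z^2u_i}{p_{z_i}}\big\langle\varphi_i,(\mathrm{Id}-M_{z_i})\varphi_i\big\rangle_{\mu_i}\le\frac{2p_z^2u_i}{\Gamma\,p_{z_{i+1}}}.$$
The forward arcs contribute $p_z^2u_i/p_{z_{i+1}}$, and the backward arcs contribute the same quantity with $i-1$ in place of $i$. The arcs of the root mirror the backward arcs of layer $0$. Finally, $p_z^2u_i/p_{z_{i+1}}\le Cu_j^2$ for $-1\le i<j$, since the levels below $z$ are balanced and $p_z\le32u_j$. This gives the required bound.
\qed

\end{document}
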